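# Hierarchical models and the shape of the increment in locally tuned random walk Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the order of the smallest relaxation time of a locally tuned random walk Metropolis algorithm on a target with one mixing component and $n$ conditionally i.i.d. components. Candidates have the form $x_i+\sigma_iZ_i$. The $Z_i$ are i.i.d. with a prescribed symmetric law, the scales $\sigma_i$ may be random and depend on the whole state, and each iteration makes one accept-reject decision. We assume a log-concave mixing density, together with regularity conditions under which the standardized conditional densities are comparable to a symmetric unimodal density $f_*$. Let $L_n$ solve $nf_*(L_n)=L_n$. The optimal relaxation time has order $n^2/(L_n\log L_n)$ for Gaussian increments, $n^2/L_n^{6/5}$ for triangular increments, and $n^2/L_n^{4/3}$ for uniform increments. For two-point increments it has order $n^2/L_n^2$, up to a factor $\log^2L_n$. The shape of the increment therefore changes the order of complexity, by a power of $n$ for Student components. The lower bounds cover all deterministic diagonal tunings, while the matching samplers use random scales.

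*AMS subject classifications:* Primary 60J22; secondary 65C40.

*Keywords:* deconvolution; local tuning; relaxation time; RWM-within-Gibbs; spectral gap

## 1. Introduction

A random walk Metropolis (RWM) algorithm is specified by the shape of its increment and by a scale for each coordinate. Optimal scaling theory, beginning with [16], concentrates on the scales and usually takes the shape to be Gaussian.

Bédard [5] extended this theory to hierarchical targets. With diagonal Gaussian proposals, the conditionally i.i.d. components evolve on the time scale $n$ given the mixing component. That paper also proposes local tunings, which depend on the current state; see also [4]. Its Section 2 allows for a general diagonal variance $D_n(\mathbf x)$, and its Remark 5 leaves the optimality of local tunings open. This raises the question of how fast such a sampler can explore the whole target, mixing component included.

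The closest earlier answer is due to Kamatani [11]. For scale mixtures of normal distributions, no symmetric increment that is independent of the state achieves consistency in $n^{2-\varepsilon}$ iterations, and the Gaussian increment achieves the rate $n^2$. Yang and Rodríguez [18] found numerically that uniform and bimodal increments improve on Gaussian ones by constant factors. Together, these results suggest that the shape has no bearing on the order of complexity.

Other bounds for accept-reject chains appear in [1] and [7], and the ergodicity of position-dependent RWM is treated in [12]. Random or state-dependent choices of tuning are studied in [6], [10], and [14]. These works do not optimize the spectral gap over all local tunings.

We carry out this optimization, up to constants, for the Gaussian shape and for the shapes with density proportional to $(1-|z|)_+^{\beta-1}$, $\beta=1,2,\ldots$. The scales may be random, and no regularity is imposed on their dependence on the state. Under the assumptions of Section 2.1, the best relaxation time has order
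$$\frac{n^2}{L_nK_n},\qquad K_n=\begin{cases}\log L_n&\text{for the Gaussian shape},\\ L_n^{1/(2\beta+1)}&\text{for the shape of index }\beta,\end{cases}$$
where $L_n\to\infty$ depends only on the target. The Gaussian is thus the slowest of these shapes. The two forms of $K_n$ parallel the supersmooth and ordinary smooth cases in deconvolution [9]: an optimal sampler has to deconvolve its own increment.

Section 2 defines the targets and samplers. Section 3 states the bounds and describes an optimal sampler. Section 4 treats examples, including both models in Section 4 of [5], and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Framework

We write $\theta$ for the mixing component and consider the density
$$\pi_n(\theta,\mathbf x)=f_1(\theta)\prod_{i=1}^nf(x_i|\theta),\qquad(\theta,\mathbf x)\in\mathbb R\times\mathbb R^n.\tag{1}$$
Fix a symmetric law $\kappa$ on $\mathbb R$, called the *shape*. The samplers of interest proceed as follows:

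1. draw $\boldsymbol\sigma\in[0,\infty)^n$ from a law $\rho((\theta,\mathbf x),\cdot)$;
2. independently draw $Z_1,\ldots,Z_n$ i.i.d. from $\kappa$, and propose $y_i=x_i+\sigma_iZ_i$ along with any candidate for $\theta$;
3. accept or reject, by any rule that makes the chain reversible.

Formally, $\mathcal P_n(\kappa)$ is the set of $\pi_n$-reversible kernels $P$ such that, for some probability kernel $\rho$,
$$P((\theta,\mathbf x),\mathbb R\times A)\le\int\mathbb P\{(x_i+\sigma_iZ_i)_{i\le n}\in A\}\,\rho((\theta,\mathbf x),\mathrm d\boldsymbol\sigma)\quad\text{whenever }\mathbf x\notin A.\tag{2}$$
This class is convex and contains every reversible update of $\theta$ alone. For Gaussian $\kappa$, it contains RWM and random-scan RWM-within-Gibbs with any measurable diagonal variance.

Let $\mathcal E_P(h)=\langle h,(I-P)h\rangle_{\pi_n}$ and $\operatorname{Gap}(P)=\inf_h\mathcal E_P(h)/\operatorname{Var}_{\pi_n}(h)$. The optimal relaxation time is
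$$T_n(\kappa)=\inf\{1/\operatorname{Gap}(P):P\in\mathcal P_n(\kappa)\}.$$
Throughout, $n$ is large. The constants $c,C>0$ may depend on $f_1$, $f$, and $\kappa$, but not on $n$ or $P$.

### 2.1. Assumptions on the target density

Let $f_*$ be a positive, continuous, even density that is nonincreasing on $[0,\infty)$. Suppose that $x^{1+\varepsilon}f_*(x)$ is nonincreasing on $[x_0,\infty)$ for some $\varepsilon\in(0,1]$ and $x_0\ge1$. Then
$$\int_x^\infty f_*\le xf_*(x)/\varepsilon,\qquad x\ge x_0.\tag{3}$$
Define $L_n$ by $nf_*(L_n)=L_n$. We have $L_n\to\infty$ and $L_n^2=o(n)$.

**(A1)** The density $f_1$ is positive and log-concave on $\mathbb R$.

**(A2)** There are continuous functions $l$ and $s>0$ such that the densities $f_{\theta,\theta'}(x)=s(\theta)f(l(\theta)+s(\theta)x\,|\,\theta')$ satisfy $cf_*\le f_{\theta,\theta}\le Cf_*$ for all $\theta$.

**(A3)** For $|\theta'-\theta|\le c$, the function $g=f_{\theta,\theta'}-f_{\theta,\theta}$ is absolutely continuous and
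$$\int(1+x^2)\frac{g^2}{f_*}+\int(g')^2\le C(\theta'-\theta)^2.$$

**(A4)** There is a smooth function $u$, with $u'$ compactly supported, such that $m(\theta)=\int u(x)f(x|\theta)\,\mathrm dx$ is continuous and strictly increasing.

### 2.2. Form of the increment

Let $\kappa_0$ be uniform on $\{-1,1\}$. For an integer $\beta\ge1$, let $\kappa_\beta$ have density $\frac\beta2(1-|z|)_+^{\beta-1}$, so that $\kappa_1$ is uniform and $\kappa_2$ is triangular. From now on, $\kappa$ is either $\mathcal N(0,1)$ or one of the $\kappa_\beta$. Set
$$K(L)=\begin{cases}\log L,&\kappa=\mathcal N(0,1),\\L^{1/(2\beta+1)},&\kappa=\kappa_\beta,\end{cases}\qquad\Delta(L)=\sqrt{LK(L)}.$$

A *$\kappa$-mixture* is a finite positive mixture of the laws of $\sigma Z$, $\sigma\ge0$, or the density of such a mixture. Every even, nonnegative, integrable function is a $\kappa_0$-mixture. For $\beta\ge1$, we identify $\kappa_\beta$-mixtures through the classical formula [17]
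$$H(t)=\frac{(-1)^\beta}{(\beta-1)!}\int_0^\infty(s-|t|)_+^{\beta-1}H^{(\beta)}(s)\,\mathrm ds.\tag{4}$$
It follows by integration by parts when $H$ is even, smooth on $(0,\infty)$, and satisfies $s^jH^{(j)}(s)\to0$ as $s\to\infty$ for $j<\beta$.

## 3. Asymptotics of the optimal relaxation time

**Theorem 1.** *Suppose that $f_1>0$ and that (A4) holds.*

*(a) We have $T_n(\kappa)\ge cn^2/\Delta(\sqrt n)^2$.*

*(b) If (A2) also holds, then $T_n(\kappa)\ge cn^2/\{L_nK(L_n)\}$.*

*Proof.* Given in Appendix A.1. □

Because the scales may be random, each bound applies to many other shapes. The Gaussian bound covers all normal scale mixtures, including Laplace and Student increments. The bound for $\kappa_1$ covers all symmetric unimodal increments, and the bound for $\kappa_0$ covers all symmetric increments.

**Theorem 2.** *Suppose that (A1)–(A4) hold. If $\kappa$ is Gaussian, or $\kappa=\kappa_\beta$ with $\beta\ge1$, then*
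$$c\,\frac{n^2}{L_nK(L_n)}\le T_n(\kappa)\le C\,\frac{n^2}{L_nK(L_n)}.$$
*The same holds for $\kappa_0$ if $\mathbb E[X_i|\theta]$ exists and does not depend on $\theta$. Without this condition, $cn^2/L_n^2\le T_n(\kappa_0)\le Cn^2(\log L_n)^2/L_n^2$.*

*Proof.* Given in Appendix A.2. □

The obstruction in Theorem 1 is visible on typical paths, and it extends to deterministic scans.

**Corollary 3.** *Under the assumptions of Theorem 1(b), start from $\pi_n$ and apply a deterministic sequence $P_1,P_2,\ldots$ from $\mathcal P_n(\kappa)$. Suppose either that the $P_j$ are all equal, or that each $P_j$ is positive semidefinite or leaves $\mathbf x$ fixed. If $t_n=o(n^2/\Delta(L_n)^2)$, then $\theta[t_n]-\theta[0]\to0$ in probability.*

Gaussian RWM kernels with a fixed variance are positive semidefinite [3, Lemma 3.1]. The corollary therefore applies to the RWM-within-Gibbs sampler of [5], whose variances are fixed once $\theta$ is given.

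### 3.1. An optimal tuning

Let $\varepsilon_0,\varepsilon_1>0$ be small constants, chosen in Appendix B. Set $L=\varepsilon_0L_n$, $K=K(L)$, and $\Delta=\Delta(L)$. In the last case of Theorem 2 only, take $\Delta=L/\log L$ instead. Let $\delta=\Delta/n$.

Let $\omega$ be the probability density proportional to $(1+z^2)^{-7/4}$ if $\kappa$ is Gaussian, and to $(1+|z|)^{-7/2}$ otherwise. It is a $\kappa$-mixture: in the first case it is a Student density, and in the second we use (4). Write
$$\omega_s(z)=\omega(z/s)/s,\qquad\chi(x)=\min\{1,(2-2|x|/L)_+\}^2,\qquad\chi_0(x)=\chi(x/4).$$

Fix $\theta,\theta'$ with $|\theta'-\theta|\le\delta$, and work in the standardized coordinates of (A2). Put
$$f=f_{\theta,\theta},\qquad b=n(f_{\theta,\theta'}-f),\qquad\hat b(\xi)=\int b(x)e^{-i\xi x}\,\mathrm dx.$$
Lemma B.4 provides even functions $H_k$, peaked at $\pm\pi$ with width $1/k$, and majorants $\bar H_k$. With $k(\xi)=\lceil\varepsilon_1K(1\wedge|\xi|)^{1/4}\rceil$ and $z=y-x$, define
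$$\begin{aligned}\eta(x,y)&=-\frac1{2\pi}\int\hat b(\xi)e^{i\xi x}|\xi|H_{k(\xi)}(\xi z)\,\mathrm d\xi,\\ \bar\eta(z)&=\frac1{2\pi}\int|\hat b(\xi)|\,|\xi|\bar H_{k(\xi)}(\xi z)\,\mathrm d\xi,\end{aligned}\tag{5}$$
and
$$\begin{aligned}\gamma_0(x,y)&=f(x)\omega_{1+|x|}(z),\\ \gamma_\pm(x,y)&=\gamma_0(x,y)+L\chi_0(x)\omega(z)+\chi(x)\{\bar\eta(z)\pm\eta(x,y)\}.\end{aligned}\tag{6}$$
Let $q_\pm(x,\cdot)$ have density $\gamma_\pm(x,\cdot)/\{nf(x)\}$, with its remaining mass placed at $x$. Let $P_{\theta,\theta'}$ be the Metropolis-Hastings kernel with target $f^{\otimes n}$ and proposal $\frac12(q_+^{\otimes n}+q_-^{\otimes n})$.

The sampler chooses one of three moves with equal probabilities:

1. a RWM update of $\theta$ with increment density $\omega_\delta$;
2. a Metropolis-Hastings update of one uniformly chosen standardized coordinate $x_i$, with increment density $\omega_{1+|x_i|}$;
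3. an update of $\mathbf x$ by $P_{\theta,\theta'}$, where $\theta'$ is uniform on $[\theta-\delta,\theta+\delta]$; the value of $\theta$ is unchanged.

Informally, the second term of $\gamma_\pm$ selects about $L$ coordinates per unit length. Its profile is so flat that moving all of them is nearly reversible. The term $\eta$ adds waves of amplitude $\Delta$ to this profile. Each wave is carried by jumps of half a wavelength, which exchange crests and troughs, so the reverse of a $q_+$ move resembles a $q_-$ move.

A relative error $1/K$ in the jump length is tolerable if $\Delta^2\lesssim LK$. Producing this accuracy from positive mixtures requires $\Delta K^\beta\lesssim L$ for $\kappa_\beta$, and $\Delta e^{CK}\lesssim L$ for the Gaussian. Balancing the two requirements gives $K(L)$.

## 4. Examples

In each example, (A4) holds for any smooth, nondecreasing, nonconstant $u$ with $u'$ supported in $[1,2]$.

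### 4.1. Normal-normal and gamma-normal hierarchical distributions

The first model of [5] has $\theta\sim\mathcal N(0,1)$ and $X_i|\theta\sim\mathcal N(\theta,1)$; take $l(\theta)=\theta$ and $s=1$.

In the second model, the $X_i$ are centred normal with a $\Gamma(\alpha,\lambda)$ precision. Reparametrizing the mixing component does not change $T_n(\kappa)$, so we let $\theta$ be the log standard deviation. Then $f_1(\theta)\propto\exp(-2\alpha\theta-\lambda e^{-2\theta})$ is log-concave, and we take $l=0$ and $s(\theta)=e^\theta$.

In both models $f_*$ is standard normal and $L_n\sim\sqrt{2\log n}$. For small $|\theta'-\theta|$, we have $|g|+|g'|\le C|\theta'-\theta|e^{-x^2/3}$, which gives (A3).

### 4.2. Normal-Student hierarchical distribution

Let $\theta\sim\mathcal N(0,1)$, and let $X_i-\theta$ have the Student density $f_*$ with $\nu>0$ degrees of freedom. Here $|g|+|g'|\le C|\theta'-\theta|f_*(x)/(1+|x|)$, so (A3) holds, and $L_n\asymp n^{1/(\nu+2)}$. Letting $\nu\downarrow0$ shows that none of the powers of $n$ in Theorem 1(a) can be increased.

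**Table 1.** Order of $T_n(\kappa)$. Starred entries are lower bounds that are attained within a factor $C\log^2L_n$, and within a constant factor for the gamma-normal model.

| Shape | Models of Section 4.1 | Student, $\nu=4$ | Student, $\nu=1$ | Bound in Theorem 1(a) |
|---|---|---|---|---|
| Gaussian | $n^2/\{(\log n)^{1/2}\log\log n\}$ | $n^{11/6}/\log n$ | $n^{5/3}/\log n$ | $n^{3/2}/\log n$ |
| Triangular | $n^2/(\log n)^{3/5}$ | $n^{9/5}$ | $n^{8/5}$ | $n^{7/5}$ |
| Uniform | $n^2/(\log n)^{2/3}$ | $n^{16/9}$ | $n^{14/9}$ | $n^{4/3}$ |
| Two-point | $n^2/\log n$ $(*)$ | $n^{5/3}$ $(*)$ | $n^{4/3}$ $(*)$ | $n$ |

## 5. Discussion

For the two models of Section 4.1, no local tuning of a diagonal Gaussian proposal brings the relaxation time below order $n^2/\{(\log n)^{1/2}\log\log n\}$, and random tunings attain this order. Under (A1)–(A4), replacing the Gaussian increment by a uniform one improves the optimum by an unbounded factor.

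Time is counted in accept-reject decisions, so a sweep of single-site updates counts as $n$ iterations. Our samplers use detailed knowledge of $f$ and serve to show that the lower bounds are sharp; we do not claim that they are practical. Correlated proposals and non-centred parametrizations generally fall outside (2). Posteriors in which the data identify $\theta$ also behave differently from (1); see [2].

We have not determined the optimal order when the scales must be deterministic, although Theorem 1 applies to that case. We have also not removed the logarithmic factor for $\kappa_0$ in the last case of Theorem 2.

## A. Appendix: Proofs of theorems

The lower bound uses the exchangeability of consecutive states, as does [11]. It also uses a decomposition modelled on the forward-backward martingales of [13] and [15]. The upper bound is a flow argument in the tradition of [8].

### A.1. Proof of Theorem 1 and Corollary 3

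Let $P\in\mathcal P_n(\kappa)$, and let $(\theta,\mathbf X)$ and $(\theta',\mathbf Y)$ be consecutive states in stationarity. Put $U(\mathbf x)=\sum_iu(x_i)$ and $D=U(\mathbf Y)-U(\mathbf X)$.

Fix $r\ge1$, and let $h$ be $U/n$ truncated to $[m(-r),m(r)]$. Since $U(\mathbf X)/n-m(\theta)\to0$ in probability and $f_1>0$, we have $\operatorname{Var}(h)\ge c$. Lemma B.3 with $L=\sqrt n$, for which $\Omega_L$ is the sure event, gives
$$\mathcal E_P(h)\le\mathbb E[D^2]/n^2\le C\Delta(\sqrt n)^2/n^2.$$
This proves (a).

For (b), let $2\tau=\min\{m(r+1)-m(r),\,m(-r)-m(-r-1)\}$ and $F=\{|\theta|,|\theta'|\le r+1\}$. If $h(\mathbf X)\ne h(\mathbf Y)$ and $F$ fails, then one of
$$|U(\mathbf X)/n-m(\theta)|,\qquad|U(\mathbf Y)/n-m(\theta')|,\qquad|D|/n$$
exceeds $\tau$. This has probability at most $Ce^{-c\sqrt n}$, by Hoeffding's inequality and Lemma B.3 with $L=\sqrt n$.

Let $\ell_j=2^j\lambda L_n$, where $\lambda$ is a large constant. For $|\theta|\le r+1$, (A2) and (3) give
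$$n\,\mathbb P(|X_i|>\ell_j\,|\,\theta)\le CnL_nf_*(L_n)=CL_n^2\le\ell_j^2/2.$$
Chernoff's bound then yields $\mathbb P(F\setminus\Omega_{\ell_j})\le2e^{-\ell_j^2/6}\le2e^{-4^j}$. Since $\Delta(\ell_j)\le C2^j\Delta(L_n)$, Lemma B.3 implies
$$\mathbb E[D^2;F]\le\mathbb E[D^2;\Omega_{\ell_0}]+\sum_{j\ge1}\mathbb E[D^4;\Omega_{\ell_j}]^{1/2}\,\mathbb P(F\setminus\Omega_{\ell_{j-1}})^{1/2}\le C\Delta(L_n)^2.$$
Hence $\mathcal E_P(h)\le C\Delta(L_n)^2/n^2$, which proves (b).

For Corollary 3, let $\zeta_j$ be the state at time $j$. We claim that
$$\mathbb E[\{h(\zeta_t)-h(\zeta_0)\}^2]\le4t\max_j\mathcal E_{P_j}(h).$$
For equal kernels, this follows from the spectral theorem and the inequality $1-x^t\le t(1-x)$ on $[-1,1]$. In the other case, steps that fix $\mathbf x$ do not change $h$. For the remaining steps, set $v_j=(I+P_j)^{-1}h$ and write
$$h(\zeta_j)-h(\zeta_{j-1})=\{v_j(\zeta_j)-P_jv_j(\zeta_{j-1})\}-\{v_j(\zeta_{j-1})-P_jv_j(\zeta_j)\}.$$
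The two terms are forward and backward martingale differences. Each has variance $\langle h,(I-P_j)(I+P_j)^{-1}h\rangle\le\mathcal E_{P_j}(h)$, and the claim follows.

Consequently, the truncations of $m(\theta[t_n])$ and $m(\theta[0])$ differ by $o(1)$ in probability. We conclude by using the continuity of $m^{-1}$ and letting $r\to\infty$. □

### A.2. Proof of Theorem 2

Only the upper bounds remain. The sampler of Section 3.1 belongs to $\mathcal P_n(\kappa)$ by Lemma B.5. Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the Dirichlet forms of its three moves.

It suffices to consider bounded $h$. Write $\mu_\theta=f(\cdot|\theta)^{\otimes n}$, $h_\theta=h(\theta,\cdot)$, and $\bar h(\theta)=\mu_\theta(h_\theta)$. Then
$$\operatorname{Var}_{\pi_n}(h)=\mathbb E[\operatorname{Var}_{\mu_\theta}(h_\theta)]+\operatorname{Var}_{f_1}(\bar h).$$
By the Efron-Stein inequality and Proposition C.1(b), the first term is at most $Cn\mathcal E_2(h)$.

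For $|\theta'-\theta|\le\delta$, decompose
$$\bar h(\theta')-\bar h(\theta)=\mu_{\theta'}(h_{\theta'}-h_\theta)+(\mu_{\theta'}-\mu_\theta)(h_\theta).$$
By (A2), (A3), and $n\delta^2\le1$, we have $\int\mu_{\theta'}^2/(\mu_\theta\wedge\mu_{\theta'})\le1+(1+C\delta^2)^n\le C$. The Cauchy-Schwarz inequality and Lemma B.7 thus give
$$\{\bar h(\theta')-\bar h(\theta)\}^2\le C\int(h_{\theta'}-h_\theta)^2\,\mathrm d(\mu_\theta\wedge\mu_{\theta'})+C\mathcal E_{P_{\theta,\theta'}}(h_\theta).$$
Integrate against $\delta^{-1}\{f_1(\theta)\wedge f_1(\theta')\}$ over $|\theta'-\theta|\le\delta$. The right side contributes at most $C\{\mathcal E_1(h)+\mathcal E_3(h)\}$. By Proposition C.1(a),
$$\operatorname{Var}_{f_1}(\bar h)\le C\delta^{-2}\{\mathcal E_1(h)+\mathcal E_3(h)\}.$$
As $n\le\delta^{-2}$, the spectral gap is at least $c\delta^2=c\Delta^2/n^2$. □

## B. Appendix: Intermediate results

In Lemmas B.1–B.3, $L$ is any sufficiently large number, and $(\mathbf X,\mathbf Y)$ is the exchangeable pair of Appendix A.1. Let $\Omega_L$ be the event that each of $\mathbf X,\mathbf Y$ has at most $L^2$ coordinates outside $[-L,L]$. By (2), the probability of an event that forces $\mathbf Y\ne\mathbf X$ is at most its probability when $\mathbf Y$ is replaced by the candidate.

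For real $x,y$, write $z=y-x$, $\tilde z=z/(1\vee|z|)$, and $\tilde x=x/(1\vee|z|)$. Given $R\in[2,L]$, put
$$w(x,y)=\tilde z^2\big(R^{-1}\mathbf 1\{|\tilde x|\le R\}+L^{-1}\big),\qquad W(\mathbf x,\mathbf y)=\sum_iw(x_i,y_i).$$

**Lemma B.1.** *For $t\ge2$, we have $\mathbb P\{\Omega_L,\ W(\mathbf X,\mathbf Y)>tL\}\le2e^{-t/512}$.*

*Proof.* Let $\psi$ satisfy $\psi'(0)=0$ and $\psi''=R^{-1}\mathbf 1_{[-2R,2R]}+L^{-1}\mathbf 1_{[-2L,2L]}$, so that $|\psi'|\le4$. The function
$$S(\mathbf x,\mathbf y)=\sum_i\{\psi(\tilde x_i+\tilde z_i)-\psi(\tilde x_i)\}$$
is antisymmetric. Define $W^+$ like $W$, but with the indicator of $|\tilde x|\le R+1$. Then $W(\mathbf x,\mathbf y)\le W^+(\mathbf x,\mathbf y)\wedge W^+(\mathbf y,\mathbf x)$. By exchangeability, the probability in the lemma is at most $2\mathbb P\{\Omega_L,\ W^+>tL,\ S\le0\}$.

If $\mathbf x$ has at most $L^2$ coordinates outside $[-L,L]$, Taylor's formula gives
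$$S\ge\sum_i\psi'(\tilde x_i)\tilde z_i+\tfrac12(W^+-L).$$
Pass to the candidate, and condition on the current state and on all the $|z_i|$. This fixes $W^+$ and the $\tilde x_i$, while the signs of the $z_i$ are independent and fair. Moreover, $\sum_i\{\psi'(\tilde x_i)\tilde z_i\}^2\le16LW^+$. When $W^+>tL$, Hoeffding's inequality bounds the conditional probability of $S\le0$ by
$$\exp\{-(W^+/4)^2/(32LW^+)\}\le e^{-t/512}.\qquad\square$$

**Lemma B.2.** *There are $R\in[2,L]$, with $R\le CK(L)$, and a function $M$ such that, for all $x,y\in\mathbb R$, $\sigma\ge0$, and $Z\sim\kappa$:*

*(i) $u(y)-u(x)=M(x,y)-M(y,x)$;*

*(ii) $|M(x,y)|\le C|\tilde z|\mathbf 1\{|\tilde x|\le R/2\}$;*

*(iii) $|\mathbb EM(x,x+\sigma Z)|\le C\{\Delta(L)/L\}\,\mathbb Ew(x,x+\sigma Z)$.*

*Proof.* Let $D_j=u(x+(j+1)z)-u(x+jz)$ and
$$2M_k(x,y)=D_0+\sum_{j=1}^k(-1)^j(D_j-D_{-j}).$$
Exchanging $x$ and $y$ sends $D_j$ to $-D_{-j}$, so $M_k$ satisfies (i). We have $\sum_j|D_j|\le\|u'\|_1$. Pairing consecutive terms also gives $|M_k|\le C|z|(\|u''\|_1+\|u'\|_\infty)$. Thus $|M_k|\le C|\tilde z|$, uniformly in $k$. If $u'$ is supported in $[-r_0,r_0]$, then $M_k=0$ for $|\tilde x|>r_0+k+1$.

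We take a finite sum $M=\sum_ka_kM_k$, with $\sum a_k=1$ and $\sum|a_k|\le C$, and set $R=2(r_0+1+\max\{k:a_k\ne0\})$. This ensures (i) and (ii). Both choices below give $R\le\min\{L,CK(L)\}$ for large $L$.

The function $p(s)=\mathbb Eu(x+s\sigma Z)$ is even. With $\nabla$ denoting the forward difference, $\mathbb E(D_j-D_{-j})=\nabla p(j)+\nabla p(j-1)$. The sum defining $M_k$ therefore telescopes in expectation, and
$$2\,\mathbb EM=\sum_k(-1)^ka_k\nabla p(k)=-\sum_k(-1)^k(a_k+a_{k-1})p(k).\tag{B.1}$$

*The shape $\kappa_\beta$.* Let $N=\lceil K(L)/10\rceil$ and
$$e_k=\sum_{j=0}^{\beta+3}\binom{\beta+3}j\mathbf 1\{N\le k-j\le2N\},\qquad\alpha_k=c_Nk^\beta e_k,$$
where $c_N\le N^{-1-\beta}$ is chosen so that $\sum\alpha_k=2$. For any function $G$,
$$\sum_k(-1)^ke_kG(k)=(-1)^{\beta+3}\sum_{j=N}^{2N}(-1)^j\nabla^{\beta+3}G(j).\tag{B.2}$$
Taking $G(k)=k^\beta$ shows that $\sum(-1)^k\alpha_k=0$. Hence $a_k=\sum_{j\le k}(-1)^{k-j}\alpha_j$ is supported in $[N,2N+\beta+2]$. It satisfies $a_k+a_{k-1}=\alpha_k$, so $\sum a_k=1$. The total variation of $(\alpha_k)$ is at most $C/N$, which gives $|a_k|\le C/N$ and $\sum|a_k|\le C$.

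Now take $G(s)=s^\beta p(s)$, and let $v(s)=\frac12\{u(x+s\sigma)+u(x-s\sigma)\}$. For $\beta\ge1$ we have $G(s)=\beta\int_0^s(s-t)^{\beta-1}v(t)\,\mathrm dt$, and for $\beta=0$ we have $G=v$. In either case $G^{(\beta)}=\beta!\,v$. Applying $\sum_{j\ge0}|\nabla^iG(j)|\le C\int_0^\infty|G^{(i)}|$ with $i=\beta+1$ and with $i=\beta+3$ gives
$$\sum_{j\ge0}|\nabla^{\beta+3}G(j)|\le C\min\{\|v'\|_1,\|v'''\|_1\}\le C(1\wedge\sigma^2).$$
By (B.1) and (B.2), $|\mathbb EM|\le CN^{-1-\beta}(1\wedge\sigma^2)$.

If $|x|>(R/2)(1\vee\sigma)$, then $M(x,x+\sigma Z)=0$, because $|Z|\le1$. Otherwise, restricting to $|Z|\ge1/2$ gives $\mathbb Ew\ge c(1\wedge\sigma^2)/R$. Since $K(L)^{-\beta}=\Delta(L)/L$, property (iii) follows.

*The Gaussian shape.* Let $N=\lceil3\log_2L\rceil$, and let the nonzero weights be $a_{2N+2+j}=2^{-N}\binom Nj$ for $0\le j\le N$. By (B.1),
$$2|\mathbb EM|=2^{-N}|\nabla^{N+1}p(2N+2)|\le2^{-N}\sup_{2N+2\le s\le3N+3}|p^{(N+1)}(s)|.$$
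Let $\phi$ be the standard normal density. For bounded $v$, the function $s\mapsto\int v(t)s^{-1}\phi(t/s)\,\mathrm dt$ is analytic for $|\arg s|<\pi/4$, with modulus at most $\|v\|_\infty\{\cos(2\arg s)\}^{-1/2}$. The disc of radius $N+1$ about any $s$ in the above range lies in $|\arg s|\le\pi/6$.

Cauchy's estimate for $p$ gives $|p^{(N+1)}(s)|\le C$. Applied to $p'(s)=s\sigma^2\mathbb Eu''(x+s\sigma Z)$, it gives $|p^{(N+1)}(s)|\le CN\sigma^2$. Thus $|\mathbb EM|\le CL^{-2}(1\wedge\sigma^2)$. Since $\mathbb Ew\ge c(1\wedge\sigma^2)/L$, property (iii) follows. □

**Lemma B.3.** *For $t\ge0$, we have $\mathbb P\{\Omega_L,\ |U(\mathbf Y)-U(\mathbf X)|>t\Delta(L)\}\le Ce^{-ct}$.*

*Proof.* Write $\Delta=\Delta(L)$ and $V_i=M(X_i,Y_i)$. By Lemma B.2(i), exchangeability, and Lemma B.1, it suffices to show that, for some $C_1$ and all $t\ge2$,
$$\mathbb P\Big\{\Big|\sum_iV_i\Big|>C_1t\Delta,\ W\le tL\Big\}\le Ce^{-ct}.$$
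Pass to the candidate, and condition on the current state and on $\boldsymbol\sigma$. The coordinates are then independent, and $0\le w\le1$.

If $\mathbb EW>2tL$, Chernoff's bound gives $\mathbb P(W\le tL)\le e^{-t/4}$. Otherwise, Lemma B.2 gives
$$|V_i|\le C,\qquad\sum_i\mathbb EV_i^2\le CR\,\mathbb EW\le Ct\Delta^2,\qquad\sum_i|\mathbb EV_i|\le Ct\Delta,$$
and Bernstein's inequality completes the proof. □

**Lemma B.4.** *For each integer $k\ge1$, there are even functions $H_k,\bar H_k$ such that $\bar H_k\pm H_k$ are $\kappa$-mixtures and*
$$\int(1-\cos t)H_k=1,\qquad\int(1+t^4)\cos^2(t/2)H_k^2\le\frac Ck,\qquad\int(1+t^2)\bar H_k\le A(k).$$
*Here $A(k)=Ck^\beta$ for $\kappa_\beta$, and $A(k)=C^k$ for the Gaussian shape.*

*Proof.* For $\kappa_\beta$, take $H_k(t)$ proportional to $k\varphi(k(|t|-\pi))$, where $\varphi$ is a smooth density supported in $[-1,1]$. The normalizing constant is of order one. For $\beta=0$, let $\bar H_k=H_k$. For $\beta\ge1$, define $\bar H_k$ by replacing $(-1)^\beta H_k^{(\beta)}$ with $|H_k^{(\beta)}|$ in (4). The bounds follow from $\|H_k^{(\beta)}\|_1\le Ck^\beta$ and from $|\cos(t/2)|\le1/k$ on the support of $H_k$.

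For the Gaussian shape, let $N\in\{k,k+1\}$ be odd, and let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. Put $y=2^{-t^2/\pi^2}$ and $\zeta=2y-1$, and take $H_k$ proportional to
$$Ny\,\{\mathsf T_N(\zeta)/(N\zeta)\}^2.$$
Since $\mathsf T_N(\sin\alpha)=\pm\sin N\alpha$, the ratio in braces has modulus at most $\min\{1,1/(N|\zeta|)\}$, and at least $2/\pi$ when $|\zeta|\le1/N$. With $\tau=1\wedge||t|-\pi|$, we have $|\zeta|\asymp\tau$ and $|\cos(t/2)|\le\tau$. The normalizing constant is therefore of order one, and the second integral is at most
$$C\int(1+t^4)y^2\min\{(N\tau)^2,(N\tau)^{-2}\}\,\mathrm dt\le C/N.$$
The recurrence for $\mathsf T_N$ shows that its absolute coefficients sum to at most $3^N$. Hence $H_k=\sum_{j\ge1}c_jy^j$ with $\sum|c_j|\le C\,81^N$. Each $y^j$ is a multiple of a centred normal density in $t$, so we take $\bar H_k=\sum|c_j|y^j$. □

The remaining lemmas use the notation of Section 3.1. Assumption (A3) gives
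$$\int(1+x^2)\frac{b^2}{f_*}+\int(b')^2\le C\Delta^2.\tag{B.3}$$
Since $\int b=0$, the Cauchy-Schwarz inequality and Plancherel's theorem imply
$$|\hat b(\xi)|\le C\Delta|\xi|,\qquad\int(1+\xi^2)|\hat b|^2\le C\Delta^2,\qquad\int(1+|\xi|^{-1})|\hat b|\le C\Delta.\tag{B.4}$$

**Lemma B.5.** *For suitable $\varepsilon_1$ and $\varepsilon_0$, we have $|\eta|\le\bar\eta$ and*
$$\int\{1+\min(z^2,L|z|)\}\bar\eta(z)\,\mathrm dz\le CL.\tag{B.5}$$
*Moreover, each $q_\pm(x,\cdot)$ is a probability measure under which $y-x$ is a $\kappa$-mixture.*

*Proof.* The function $\eta$ is real, because $k(\xi)$ is even. For $|\lambda|\le1$, the function $\bar H_k+\lambda H_k$ is a $\kappa$-mixture. Once (B.5) is known, it follows from (5) that $z\mapsto\bar\eta(z)\pm\eta(x,x+z)$ are $\kappa$-mixtures, and in particular nonnegative.

By Lemma B.4 and (B.4), the left side of (B.5) is at most
$$C\Delta A(k(1))+C\int_0^1|\hat b(\xi)|A(k(\xi))\min(\xi^{-2},L/\xi)\,\mathrm d\xi.$$
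We bound this in each case.

- For the Gaussian shape, choose $\varepsilon_1$ so that $A(k(1))\le CL^{1/4}$. The bound is then $C\Delta L^{1/4}\log L\le CL$.
- For $\beta\ge1$, we have $A(k(\xi))\le C(1+K^\beta\xi^{1/4})$ on $(0,1]$. The bound is $C\Delta(K^\beta+\log L)\le CL$.
- For $\beta=0$, the bound is $C\Delta\log L$, which suffices when $\Delta=L/\log L$.
- For $\beta=0$ and a constant conditional mean, we have $\int xb=0$. Then $|\hat b(\xi)|\le C|\xi|^{1+\varepsilon/3}\int|x|^{1+\varepsilon/3}|b|\le C\Delta|\xi|^{1+\varepsilon/3}$, by (B.3) and $\int|x|^{2\varepsilon/3}f_*<\infty$. The bound improves to $C\Delta=CL$.

It follows that $\int\gamma_\pm(x,y)\,\mathrm dy\le f(x)+C_0L\mathbf 1\{|x|\le4L\}$, where $C_0$ does not depend on $\varepsilon_0$. For $|x|\le L_n$, we have $nf(x)\ge cnf_*(L_n)=cL_n$. A small $\varepsilon_0$ therefore ensures
$$\int\gamma_\pm(x,y)\,\mathrm dy\le nf(x)/2,\tag{B.6}$$
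which completes the proof. □

For a function $J$ on $\mathbb R^2$, define
$$\operatorname{div}J(t)=\int J(x,t)\,\mathrm dx-\int J(t,y)\,\mathrm dy,$$
$$F_J(t)=\iint J(x,y)\big(\mathbf 1\{y\le t\}-\mathbf 1\{x\le t\}\big)\,\mathrm dx\,\mathrm dy.$$
If $J$ is integrable, then $F_J'=\operatorname{div}J$.

**Lemma B.6.** *There is an integrable, possibly signed, function $\Gamma$ with $\operatorname{div}\Gamma=b$ and*
$$\iint\frac{\{\Gamma(x,y)-\gamma_+(x,y)\}^2}{\gamma_+(x,y)}+\iint\frac{\{\Gamma(x,y)-\gamma_-(y,x)\}^2}{\gamma_-(y,x)}\le C.$$

*Proof.* Let $B(t)=\int_{-\infty}^tb$. By (B.4), $B(t)=\frac1{2\pi}\int\hat b(\xi)e^{i\xi t}(i\xi)^{-1}\,\mathrm d\xi$ and $|B|\le C\Delta\le CL$. Lemma B.4 gives $\int|\xi|H_k(\xi z)(e^{-i\xi z}-1)\,\mathrm dz=-1$. By Fubini's theorem, justified by (B.4), we obtain $\operatorname{div}\eta=b$ and $F_\eta=B$.

We localize $\eta$ by setting $J_0=\{\chi(x)\wedge\chi(y)\}\eta$, and repair the divergence in two steps.

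*First correction.* Let $V=\chi B-F_{J_0}$, which vanishes outside $[-L,L]$. For $t$ between $x$ and $y$, endpoints included, we have $|\chi(t)-\chi(x)\wedge\chi(y)|\le C\min(|z|/L,1)$. By (B.5),
$$|V|\le C\int|z|\min(|z|/L,1)\bar\eta\le C,\qquad|V'|\le|\chi'B|+C\int\min(|z|/L,1)\bar\eta\le C.$$
With $\tau(z)=(1-|z|)_+$, put $J_1(x,y)=V(x)\tau'(z)-V'(x)\tau(z)$. Since $V*\tau'=V'*\tau$, we have $\operatorname{div}J_1=V'$.

The function $J_1$ is bounded and supported in $\{|x|\le L,\ |z|\le1\}$. On this set, both $\gamma_+(x,y)$ and $\gamma_-(y,x)$ are at least $cL$. Thus $J_1^2$, divided by either denominator, has integral at most $C$.

*Second correction.* The remainder $b_2=b-(\chi B)'=(1-\chi)b-\chi'B$ has integral zero and vanishes for $|x|<L/2$. For $|x|\ge L/2$, the Cauchy-Schwarz inequality, (3), and (B.3) give $B(x)^2\le C\Delta^2L^{-2}|x|f_*(x)$. Hence $\int b_2^2/f\le C\Delta^2/L^2\le C$.

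Let $c_0(x,y)=\gamma_0(x,y)\wedge\gamma_0(y,x)$, and let $P_0$ be the Metropolis-Hastings kernel for $f$ with increment density $\omega_{1+|x|}$. By Proposition C.1(b), the equation $(I-P_0)g=b_2/f$ has a solution with $\|g\|_{L^2(f)}\le C$. Then $J_2=\frac12c_0(x,y)\{g(y)-g(x)\}$ satisfies $\operatorname{div}J_2=b_2$ and $\iint J_2^2/c_0\le C$.

*The function $\Gamma$.* Set
$$\Gamma=L\{\chi_0(x)\wedge\chi_0(y)\}\omega(z)+\{\chi(x)\wedge\chi(y)\}\bar\eta(z)+J_0+J_1+J_2.$$
The first two terms are symmetric, so $\operatorname{div}\Gamma=b$. Moreover,
$$\Gamma-\gamma_+=J_1+J_2-\gamma_0-L\{\chi_0(x)-\chi_0(y)\}_+\,\omega-\{\chi(x)-\chi(y)\}_+(\bar\eta+\eta).$$
We square each term and divide it by a suitable summand of $\gamma_+$. The terms $J_1,J_2$ have been treated, and $\iint\gamma_0=1$. Since $\sqrt\chi$ is $(2/L)$-Lipschitz,
$$\int_{\chi>0}\frac{\{\chi(x)-\chi(x+z)\}_+^2}{\chi(x)}\,\mathrm dx\le C\min(z^2/L,L)\le C\min(z^2/L,|z|),$$
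and the same holds for $\chi_0$. The last two terms thus contribute at most $C$, by $\int z^2\omega<\infty$ and (B.5).

The difference $\Gamma(x,y)-\gamma_-(y,x)$ consists of the analogous terms, with the roles of $x$ and $y$ exchanged, and of one further term:
$$\{\chi(x)\wedge\chi(y)\}\{\eta(x,y)+\eta(y,x)\}.$$
On its support, $\gamma_-(y,x)\ge L\omega(z)$. For fixed $z$, the Fourier transform in $x$ of $\eta(x,x+z)+\eta(x+z,x)$ is $-\hat b(\xi)|\xi|H_{k(\xi)}(\xi z)(1+e^{i\xi z})$. Also, $1/\omega(t/\xi)\le C(1+t^4)(1+|\xi|^{-7/2})$. By Plancherel's theorem, Lemma B.4, and (B.4), this term contributes at most
$$\frac CL\int|\hat b|^2\,\frac{|\xi|+|\xi|^{-5/2}}{k(\xi)}\,\mathrm d\xi\le\frac C{LK}\int|\hat b|^2\big(|\xi|+|\xi|^{-11/4}\big)\,\mathrm d\xi\le\frac{C\Delta^2}{LK}\le C.\qquad\square$$

**Lemma B.7.** *For bounded $h$ on $\mathbb R^n$ and $|\theta'-\theta|\le\delta$, we have $\{\mu_{\theta'}(h)-\mu_\theta(h)\}^2\le C\mathcal E_{P_{\theta,\theta'}}(h)$.*

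*Proof.* Define probability measures on $\mathbb R^2$ by
$$\lambda_+=f(x)\,\mathrm dx\,q_+(x,\mathrm dy),\qquad\lambda_-=f(y)\,\mathrm dy\,q_-(y,\mathrm dx).$$
By (B.6), their parts on the diagonal have densities at least $f/2$. Let $\Lambda$ be the signed measure with density $\Gamma/n$ off the diagonal, and with density
$$f(t)-\frac1n\int\Gamma(t,y)\,\mathrm dy=f(t)+\frac{b(t)}n-\frac1n\int\Gamma(x,t)\,\mathrm dx$$
on the diagonal. Its marginals are $f$ and $f_{\theta,\theta'}$.

We claim that $\int(\mathrm d\Lambda/\mathrm d\lambda_\pm-1)^2\,\mathrm d\lambda_\pm\le C/n$. Off the diagonal, this is Lemma B.6. On the diagonal, the Cauchy-Schwarz inequality and (B.6) give
$$\frac2{f(t)}\Big\{\frac1n\int(\Gamma-\gamma_+)(t,y)\,\mathrm dy\Big\}^2\le\frac1n\int\frac{(\Gamma-\gamma_+)^2}{\gamma_+}(t,y)\,\mathrm dy.$$
The computation for $\lambda_-$ is the same, with an extra term $Cn^{-2}\int b^2/f\le C/n$. This proves the claim.

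Since $\Lambda$ has total mass one, taking products yields
$$\int\big(\mathrm d\Lambda^{\otimes n}/\mathrm d\lambda_\pm^{\otimes n}\big)^2\,\mathrm d\lambda_\pm^{\otimes n}\le(1+C/n)^n\le C.$$
Let $\lambda=\lambda_+^{\otimes n}\wedge\lambda_-^{\otimes n}$. The reciprocal of a minimum is at most the sum of the reciprocals, so $\int(\mathrm d\Lambda^{\otimes n}/\mathrm d\lambda)^2\,\mathrm d\lambda\le C$.

The stationary measure of accepted moves of $P_{\theta,\theta'}$ is the minimum of the stationary proposal measure and its transpose. It therefore dominates $\lambda/2$. By the Cauchy-Schwarz inequality,
$$\Big[\int\{h(\mathbf y)-h(\mathbf x)\}\,\mathrm d\Lambda^{\otimes n}\Big]^2\le C\int\{h(\mathbf y)-h(\mathbf x)\}^2\,\mathrm d\lambda\le C\mathcal E_{P_{\theta,\theta'}}(h).$$
The left side equals $\{\mu_{\theta'}(h)-\mu_\theta(h)\}^2$. □

## C. Appendix

**Proposition C.1.** *(a) Under (A1), for $0<\delta\le1$ and $g\in L^2(f_1)$,*
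$$\operatorname{Var}_{f_1}(g)\le C\delta^{-3}\iint_{|x-y|\le\delta}\{g(x)-g(y)\}^2\{f_1(x)\wedge f_1(y)\}\,\mathrm dx\,\mathrm dy.$$
*(b) If $f$ is a density with $cf_*\le f\le Cf_*$, then for $g\in L^2(f)$,*
$$\operatorname{Var}_f(g)\le C\iint\{g(x)-g(y)\}^2\{\gamma_0(x,y)\wedge\gamma_0(y,x)\}\,\mathrm dx\,\mathrm dy.$$

*Proof.* In each part, denote the double integral by $\mathcal D$, and let $\tau$ be uniform on $[1/4,1/2]$. We choose an interval $I$, subtract a constant so that $\int_Ig=0$, and define an averaging operator $\mathcal A$ that is zero on $I$. We then use the expansion $g=\sum_{j\ge0}\mathcal A^j(g-\mathcal Ag)$.

(a) Translate so that $0$ is a mode of $f_1$. Let $I=[-\delta/2,\delta/2]$, and put $\mathcal Ag(x)=\mathbb Eg(x-\delta\tau\operatorname{sgn}x)$ for $x\notin I$. Jensen's inequality, applied on and off $I$, gives $\|g-\mathcal Ag\|^2\le C\delta^{-1}\mathcal D$ in $L^2(f_1)$.

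For $y$ and $t$ of the same sign, log-concavity gives $f_1(y+t)/f_1(y)\le f_1(t)/f_1(0)\le Ce^{-c|t|}$. The operator $\mathcal A^j$ averages shifts towards $0$ that have length at least $j\delta/4$ and do not cross $0$. Hence $\|\mathcal A^j\|\le Ce^{-cj\delta}$, and $\|g\|\le C\delta^{-1}\|g-\mathcal Ag\|$.

(b) By comparison, we may take $f=f_*$. Let $I=[-4x_0,4x_0]$, and put $\mathcal Ag(x)=\mathbb Eg(\tau x)$ for $x\notin I$. The weight in $\mathcal D$ is at least $c$ on $I\times I$. It is at least $cf_*(x)/|x|$ when $x\notin I$ and $y/x\in[1/4,1/2]$. Thus $\|g-\mathcal Ag\|^2\le C\mathcal D$ in $L^2(f_*)$.

For $|y|\ge x_0$, we have $\tau^{-1}f_*(y/\tau)\le2^{-\varepsilon}f_*(y)$. A change of variables then gives $\|\mathcal A\|^2\le2^{-\varepsilon}<1$, and the result follows. □
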